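\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Converse for Single-Server Individually-Private Information Retrieval with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits single-server Individually-Private Information Retrieval with side information (IPIR). A user who holds $M$ of a server's $K$ messages must recover $D$ others exactly, and the query must leave unchanged the probability that any given message is wanted. Heidarzadeh and Sprintson proved that scalar-linear IPIR protocols have rate at most $(D+M)/K$. We give a short, elementary proof of their theorem. It samples pairs of demand and side information sets independently from the server's posterior distribution, and counts the messages that first appear as part of a demand. The proof does not use linearity, and it gives the bound $D/\lceil DK/(D+M)\rceil$ for linear and non-linear protocols alike. It follows that the Group-and-Code protocol of the same authors, which applies over large enough fields when $(D+M)/\gcd(D,M)$ divides $K$, is optimal among all protocols.
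\end{abstract}

\section{Introduction}
We study \emph{single-server Individually-Private Information Retrieval with side information} (IPIR). A server holds $K$ messages. A user already has $M$ of them and needs $D$ more. The user would like to download as little as possible, subject to the requirement that, for each message taken on its own, the server learns nothing about whether that message is needed.

The problem was posed by Heidarzadeh, Kadhe, El~Rouayheb, and Sprintson~\cite{HKRS2019}. For $D=1$ it is the problem solved by Kadhe \emph{et al.}~\cite{KGHERS2020}. For $D\geq 2$ it relaxes the \emph{joint privacy} problem of~\cite{HGKRS2018,LG2018}, where the demanded set must be hidden as a whole. The capacity of IPIR was found for $(D,M)=(2,1)$ in~\cite{HKRS2019} and for $(D,M)=(2,2)$ in~\cite{HS2021}.

The work closest to ours is that of Heidarzadeh and Sprintson~\cite{HS2022}. Their main theorem bounds the rate of scalar-linear protocols by $(D+M)/K$ for all $K,D,M$, and they match it under a divisibility condition. Their converse takes the message length to be large and sorts the messages into levels, according to the posterior probability of being side information. It then uses random linear network coding, one level at a time, to select coded symbols that together with the answer determine the dataset. We know of no other proof of this theorem. The same paper conjectures that the capacity is $D/\lceil DK/(D+M)\rceil$, with or without linearity.

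In this work, we replace that construction by a single random experiment on whole messages. Its analysis consists of a geometric series and the Cauchy--Schwarz inequality. No coded symbols, levels, network coding, or long messages are needed. Linearity is not needed either, so the same proof gives the upper-bound half of the conjecture.

The argument draws on two familiar ideas. Decoding along a chain of hypothetical users is the acyclic-set bound of index coding~\cite{BBJK2011}, which was applied to private retrieval in~\cite{KGHERS2020}. Counting the elements that come first in a random order is the standard proof of the Caro--Wei bound on independent sets~\cite{AS}, and it has also been used to find small contagious sets in graphs~\cite{R2010}. Our contribution is to generate the chain by independent sampling from the posterior distribution.

\section{Problem Setup}\label{sec:setup}
We use the model of~\cite{HS2022}. Bold letters stand for random variables, and $[K]:=\{1,\dots,K\}$. Let $K,D,M,n$ be positive integers with $K\geq D+M$, and let $q$ be a prime power.

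The server's dataset is $\mathbf{X}=(\mathbf{X}_1,\dots,\mathbf{X}_K)$, and $\mathbf{X}_{\mathrm{I}}:=(\mathbf{X}_i)_{i\in\mathrm{I}}$ for $\mathrm{I}\subseteq[K]$. The user's \emph{demand} is indexed by $\mathbf{W}$ and its \emph{side information} by $\mathbf{S}$. The assumptions are as follows.
\begin{enumerate}
\item The messages $\mathbf{X}_i$ are independent and uniform on $\mathbb{F}_q^n$, so each has entropy $B:=n\log_2 q$.
\item The pair $(\mathbf{W},\mathbf{S})$ is uniform among pairs of disjoint subsets of $[K]$ of sizes $D$ and $M$, respectively.
\item The user sends a discrete \emph{query} $\mathbf{Q}$, a possibly randomized function of $(\mathbf{W},\mathbf{S})$. The triple $(\mathbf{W},\mathbf{S},\mathbf{Q})$ is independent of $\mathbf{X}$.
\item Each query value $\mathrm{Q}$ specifies a function $f_{\mathrm{Q}}$, and the server returns the \emph{answer} $\mathbf{A}=f_{\mathbf{Q}}(\mathbf{X})$.
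\end{enumerate}

An \emph{IPIR protocol} must meet two conditions. The \emph{individual privacy condition} is that
\[
\mathbb{P}(i\in\mathbf{W}\mid\mathbf{Q}=\mathrm{Q})=D/K
\]
for each $i\in[K]$ and each $\mathrm{Q}$ of positive probability. The \emph{recoverability condition} is that, for each triple $(\mathrm{W},\mathrm{S},\mathrm{Q})$ of positive probability, $\mathbf{X}_{\mathrm{W}}$ is a function of $f_{\mathrm{Q}}(\mathbf{X})$ and $\mathbf{X}_{\mathrm{S}}$.

A protocol is \emph{(scalar-)linear} if each $f_{\mathrm{Q}}$ outputs a list of $\mathbb{F}_q$-linear combinations of the messages. The \emph{rate} of a protocol is $DB/H(\mathbf{A})$. The supremum of the rate over all IPIR protocols is the \emph{capacity}, and its supremum over the linear ones is the \emph{linear capacity}.

\section{Main Results}\label{sec:results}
Theorem~\ref{thm:conv} is the converse, and it contains~\cite[Theorem~1]{HS2022}. Theorem~\ref{thm:ach} is the achievability result~\cite[Theorem~2]{HS2022}, which we include to make the capacity statement self-contained. They are proved in Sections~\ref{sec:conv} and~\ref{sec:ach}.

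\begin{theorem}\label{thm:conv}
For all $K,D,M,n,q$ as in Section~\ref{sec:setup}, every IPIR protocol, linear or not, has rate at most
\[
\frac{D}{\lceil DK/(D+M)\rceil}\leq\frac{D+M}{K}.
\]
\end{theorem}

The idea is to fix a query and line up hypothetical users who could have sent it. Each of them is given whichever of its side information messages are not yet known, and then decodes its demand. A message is therefore obtained for free if it is demanded before it is ever needed as side information. When the users are drawn independently from the posterior distribution, at least $DK/(D+M)$ messages are free on average, and the answer must carry their entropy.

\begin{theorem}[Heidarzadeh and Sprintson]\label{thm:ach}
Let $R:=\gcd(D,M)$, $d:=D/R$, and $T:=(D+M)/R$. If $T$ divides $K$ and a $[T,d]$ maximum distance separable (MDS) code over $\mathbb{F}_q$ exists, then some linear IPIR protocol has rate $(D+M)/K$.
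\end{theorem}

The protocol is Group-and-Code~\cite{HS2022}, which requests $d$ coded combinations from each of $K/T$ groups of messages. The condition on the field is the same as in~\cite{HS2022}. It holds if $d=1$ (take the all-ones row) or if $q\geq T$ (take a Vandermonde matrix).

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:ach}, the capacity and the linear capacity both equal $(D+M)/K$. For general parameters, Theorem~\ref{thm:conv} shows that the value conjectured in~\cite[Remarks~1 and~2]{HS2022} is an upper bound. We do not settle whether that value is always achievable.
\end{remark}

\begin{remark}
Three features of our proof come from earlier work. The reduction to finding a small set of messages that, with the answer, determines all the others is in~\cite{HKRS2019}. The use of posterior probabilities and the closing convexity step are in~\cite{HS2022}. Indeed, with $\alpha=D/K$ and $\beta_i=\mathbb{P}(i\in\mathbf{S}\mid\mathbf{Q}=\mathrm{Q})$, the construction of~\cite{HS2022} reveals $n\sum_i\beta_i/(\alpha+\beta_i)$ coded symbols. In our proof, $\beta_i/(\alpha+\beta_i)$ is just the probability that message $i$ first appears as side information.
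\end{remark}

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}
Fix a query $\mathrm{Q}$ of positive probability. Call a set $\mathrm{U}\subseteq[K]$ \emph{free} if $\mathbf{X}$ is a function of $f_{\mathrm{Q}}(\mathbf{X})$ and $\mathbf{X}_{[K]\setminus\mathrm{U}}$. It is enough to find a free set with $|\mathrm{U}|\geq DK/(D+M)$. For such a set,
\[
KB=H(\mathbf{X})\leq H(f_{\mathrm{Q}}(\mathbf{X}))+(K-|\mathrm{U}|)B.
\]
Since $\mathbf{X}$ is independent of $\mathbf{Q}$ and $|\mathrm{U}|$ is an integer, this gives
\[
H(\mathbf{A}\mid\mathbf{Q}=\mathrm{Q})=H(f_{\mathrm{Q}}(\mathbf{X}))\geq\left\lceil\frac{DK}{D+M}\right\rceil B.
\]
The theorem then follows by averaging over $\mathrm{Q}$, because $H(\mathbf{A})\geq H(\mathbf{A}\mid\mathbf{Q})$.

Draw pairs $(\mathbf{W}_1,\mathbf{S}_1),(\mathbf{W}_2,\mathbf{S}_2),\dots$ independently from the distribution of $(\mathbf{W},\mathbf{S})$ given $\mathbf{Q}=\mathrm{Q}$. By individual privacy, each index lies in $\mathbf{W}_t$ with probability $D/K>0$. So, almost surely, every index appears in some pair, and every pair drawn has positive probability given $\mathrm{Q}$. We consider only such outcomes. Let $\mathbf{U}$ be the set of indices whose first appearance is in a set $\mathbf{W}_t$ rather than in a set $\mathbf{S}_t$.

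First, we show that in each outcome the resulting set $\mathrm{U}$ is free. Given $f_{\mathrm{Q}}(\mathbf{X})$ and $\mathbf{X}_{[K]\setminus\mathrm{U}}$, we determine the messages indexed by $\mathrm{W}_t\cup\mathrm{S}_t$ for $t=1,2,\dots$ in turn. An index in $\mathrm{S}_t$ either belongs to an earlier pair, or appears now for the first time and so lies outside $\mathrm{U}$. In both cases its message is known. Thus $\mathbf{X}_{\mathrm{S}_t}$ is known, and recoverability yields $\mathbf{X}_{\mathrm{W}_t}$. Every index appears eventually, so all of $\mathbf{X}$ is determined.

Next, we compute the expected size of $\mathbf{U}$. Put
\[
p_i:=\mathbb{P}(i\in\mathbf{W}\cup\mathbf{S}\mid\mathbf{Q}=\mathrm{Q}).
\]
Then $p_i\geq D/K>0$, and $\sum_i p_i=D+M$ because $\mathbf{W}\cup\mathbf{S}$ always has $D+M$ elements. An index $i$ belongs to $\mathbf{U}$ exactly when, for some $t$, it misses the first $t-1$ pairs and lies in $\mathbf{W}_t$. Hence
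\[
\mathbb{P}(i\in\mathbf{U})=\sum_{t\geq1}(1-p_i)^{t-1}\frac{D}{K}=\frac{D}{Kp_i}.
\]
By the Cauchy--Schwarz inequality,
\[
\mathbb{E}|\mathbf{U}|=\frac{D}{K}\sum_{i=1}^{K}\frac{1}{p_i}\geq\frac{D}{K}\cdot\frac{K^2}{\sum_i p_i}=\frac{DK}{D+M}.
\]
Some outcome therefore gives a free set of size at least $DK/(D+M)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:ach}}\label{sec:ach}
We describe the Group-and-Code protocol of~\cite{HS2022} and check its rate, recoverability, and privacy. Let $P:=K/T$. We have $P\geq R$, since $K\geq D+M=RT$. Fix a public $d\times T$ generator matrix $\mathrm{V}=(v_{l,j})$ of an MDS code, so that any $d$ columns of $\mathrm{V}$ are linearly independent.

\textbf{Step 1:} Independently of $(\mathbf{W},\mathbf{S})$, the user marks the cells of an empty $P\times T$ array. It picks $R$ rows uniformly at random. In each of them it marks $d$ uniformly chosen cells as demand cells and the other $T-d$ as side information cells. This gives $D$ cells of the first kind and $M$ of the second. It then writes $\mathbf{W}$ into the demand cells, $\mathbf{S}$ into the side information cells, and the other indices into the unmarked cells, choosing uniformly among all ways of doing so. The query is the filled array $(i_{k,j})$, without the marks.

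\textbf{Step 2:} For each row $k\in[P]$, the server returns the $d$ combinations $\sum_{j=1}^{T}v_{l,j}\mathbf{X}_{i_{k,j}}$, $l\in[d]$.

\textbf{Step 3:} In each of the $R$ chosen rows, the user cancels the side information and solves for the $d$ demanded messages.

The answer consists of $Pd=DK/(D+M)$ vectors in $\mathbb{F}_q^n$, so the rate is at least $(D+M)/K$. Recoverability holds because the matrix of each system in Step~3 consists of $d$ columns of $\mathrm{V}$.

For privacy, fix a marking and a filled array. Exactly one pair $(\mathrm{W},\mathrm{S})$ is consistent with both, so the probability of the array given the marking is
\[
\frac{D!\,M!\,(K-D-M)!}{K!}\cdot\frac{1}{D!\,M!\,(K-D-M)!}=\frac{1}{K!}.
\]
The query is thus independent of the marking. Given the query, $i\in\mathbf{W}$ holds exactly when the cell containing $i$ is a demand cell, which has probability $(R/P)(d/T)=D/K$. The protocol is therefore an IPIR protocol, and by Theorem~\ref{thm:conv} its rate is exactly $(D+M)/K$.\hfill$\square$

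\begin{thebibliography}{9}

\bibitem{HKRS2019}
A.~Heidarzadeh, S.~Kadhe, S.~El~Rouayheb, and A.~Sprintson, ``Single-server multi-message individually-private information retrieval with side information,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019. arXiv:1901.07509.

\bibitem{KGHERS2020}
S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson, ``Private information retrieval with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, 2020. arXiv:1709.00112.

\bibitem{HGKRS2018}
A.~Heidarzadeh, B.~Garcia, S.~Kadhe, S.~El~Rouayheb, and A.~Sprintson, ``On the capacity of single-server multi-message private information retrieval with side information,'' in \emph{Proc. 56th Allerton Conf.}, 2018. arXiv:1807.09908.

\bibitem{LG2018}
S.~Li and M.~Gastpar, ``Single-server multi-message private information retrieval with side information,'' in \emph{Proc. 56th Allerton Conf.}, 2018. arXiv:1808.05797.

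\bibitem{HS2021}
A.~Heidarzadeh and A.~Sprintson, ``Single-server individually-private information retrieval: A combinatorial approach,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2021.

\bibitem{HS2022}
A.~Heidarzadeh and A.~Sprintson, ``The linear capacity of single-server individually-private information retrieval with side information,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2022. arXiv:2202.12229.

\bibitem{BBJK2011}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp.~1479--1494, 2011.

\bibitem{AS}
N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th~ed. Wiley, 2016. See ``The Probabilistic Lens: Tur\'an's Theorem.''

\bibitem{R2010}
D.~Reichman, ``Influence is a matter of degree: New algorithms for activation problems,'' 2010. arXiv:1009.3619.

\end{thebibliography}

\end{document}
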